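# The Vulnerability of Cyber-Physical Systems under Moving Stealthy Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discrete-time linear time-invariant system whose attacker may choose a new set of sensors and actuators at every step, from a prescribed family. An attack is stealthy (resp. strictly stealthy) if its effect on the residue is bounded (resp. zero). The system is vulnerable (resp. strictly vulnerable) if such an attack can make the estimation error unbounded. We prove that the system is vulnerable if and only if it admits a nonzero strictly stealthy attack, or finitely many attack schedules act on a common subspace with zero residue and joint spectral radius at least one. For rational data, testing this is Turing equivalent to testing the asymptotic stability of a switched linear system. Strict vulnerability, a rank condition when the attacked set is fixed, becomes undecidable and indeed $\Sigma^1_1$-complete, even if only one actuator is attacked at a time. For invulnerable systems we bound the damage. We also determine when a delayed estimator can keep its error bounded under moving attacks and bounded noise.

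## I. Introduction

A Cyber-Physical System (CPS) exchanges measurements and commands over a network, and an adversary on that network can alter both. Incidents such as Stuxnet [2] show that the alterations can damage the plant while the monitor sees nothing unusual. A designer therefore needs to know which systems can be destabilized in this way.

The question is well understood when the compromised channels are fixed. Mo and Sinopoli [3] studied the errors reachable by stealthy attacks. Undetectable attacks were related to invariant zeros in [4], and unbounded stealthy attacks to unstable zeros in [5]. Sui, Mo, Marelli, Sun and Fu [1] proved that strict vulnerability is equivalent to non-invertibility, and vulnerability to an unstable zero-dynamic. Exact conditions for secure estimation against a fixed unknown set appear in [6], [7].

An adversary who can alter only a few packets per step, however, need not always alter the same ones. For time-varying sets of attacked sensors, [8], [9] give estimators under sufficient conditions. In [10] the exposed channels change on a schedule chosen by the defender. The closest work is that of Poe, Mallada and Vidal [11], who characterize left invertibility under sparse inputs with moving support. Their results concern exact input recovery, and do not address the growth of the error under a bounded residue.

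In this paper we treat moving attacks on both sensors and actuators. The sum of two admissible attacks need not be admissible, so the superposition arguments of [1] are unavailable. Moreover, the schedules that keep the residue at zero depend on the state. The contributions are as follows.

1. We give a necessary and sufficient condition for vulnerability (Theorem 2). It becomes explicit for sensor-only attacks and for generic plants with a channel budget (Corollaries 1 and 2). For rational data it is Turing equivalent to switched stability (Corollary 3).
2. We show that strict vulnerability of rational systems is $\Sigma^1_1$-complete (Theorem 1), so the rank test of [1] has no computable extension.
3. We bound the damage to an invulnerable system (Theorem 3), and characterize secure estimation with delay under bounded noise (Theorem 4).

Sections II and III give the model and definitions. Sections IV and V treat strict vulnerability and vulnerability. Section VI gives the performance results, Section VII gives examples, and Section VIII concludes. The longer auxiliary proofs are in the appendices.

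## II. Problem Formulation

### A. System Model

We use the model of [1]:
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\tag{1}$$
with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$, $(A,C)$ observable and $(A,B)$ controllable. The residue, estimator and controller are
$$z_{t+1}=y_{t+1}-C(A\hat x_t+Bu_t),\quad \hat x_{t+1}=A\hat x_t+Bu_t+Kz_{t+1},\quad u_t=L\hat x_t,\tag{2}$$
where $A+BL$ and $A-KCA$ are stable. Norms are Euclidean unless stated otherwise.

### B. Attack Model

The attacker knows the model. It adds $B^au^a_t$ to the state equation and $\Gamma^ay^a_t$ to the measurement. Here $B^a\in\mathbb R^{n\times p_a}$ has full column rank, and $\Gamma^a$ consists of $m_a$ distinct columns of the identity. The $q=p_a+m_a$ coordinates of $\zeta_t=(u^a_t,y^a_{t+1})$, $t\ge0$, are called *channels*.

Let $\mathcal S$ be a nonempty family of sets of channels. An attack is *admissible* if the support of each $\zeta_t$ lies in some $\sigma_t\in\mathcal S$. All attacks below are admissible. The setting of [1] is $|\mathcal S|=1$. We write $\mathcal S_s$ for the family of all sets of $s$ channels.

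Let $\triangle$ denote the attacked value minus the healthy value. Put $\xi_t=\triangle(x_t-\hat x_t)$ and $r_t=\triangle z_{t+1}$. The noises cancel, and
$$\xi_{t+1}=F\xi_t+G\zeta_t,\qquad r_t=H\xi_t+D\zeta_t,\tag{3}$$
with $\xi_0=0$ and
$$F=A-KCA,\quad G=[\,(I-KC)B^a\ \ {-K\Gamma^a}\,],\quad H=CA,\quad D=[\,CB^a\ \ \Gamma^a\,].$$
It follows that
$$\xi_{t+1}=A\xi_t+B^au^a_t-Kr_t,\qquad C\xi_{t+1}+\Gamma^ay^a_{t+1}=(I-CK)r_t.\tag{4}$$

## III. Classification of Systems and Attacks

**Definition 1.** An attack is *stealthy* if $\sup_t\|r_t\|<\infty$, and *strictly stealthy* if $r_t=0$ for all $t$.

**Definition 2.** The system is *vulnerable* (resp. *strictly vulnerable*) if some stealthy (resp. strictly stealthy) attack makes $\xi$ unbounded. It is *invertible* if the only strictly stealthy attack is zero.

**Remark 1.** The definition in [1] asks, for each $M$, for an attack with $\limsup\|\xi_t\|>M$. For stealthy attacks with a fixed residue bound, this agrees with Definition 2 by scaling and Theorem 3. For strictly stealthy attacks, it amounts to asking for one with $\xi_t\not\to0$. Theorem 1 gives undecidability under both readings.

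A *null path* on an interval of integers is a state sequence, with arbitrary initial state, that solves (3) with $r=0$ and admissible inputs. Equivalently,
$$\xi_{t+1}=A\xi_t+B^au^a_t,\qquad C\xi_{t+1}+\Gamma^ay^a_{t+1}=0.\tag{5}$$
On a null path, $\zeta_t$ is a fixed linear function of $(\xi_t,\xi_{t+1})$.

A *word* is a finite schedule $\omega=\sigma_0\cdots\sigma_{T-1}$ with letters in $\mathcal S$ and length $|\omega|=T$. The null paths with $\operatorname{supp}\zeta_t\subseteq\sigma_t$ form a vector space. We write $\xi\xrightarrow{\omega}\xi'$ if one of them leads from $\xi$ to $\xi'$, and $U(\omega)$ for the subspace of their initial states. Clearly $U(\omega\omega')\subseteq U(\omega)$.

Let $W$ be the set of initial states of infinite null paths. The next lemma is due to [11, Proposition 1] for $\mathcal S_s$. We include a short proof by the Noetherian argument also used in [14].

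**Lemma 1.** There is an $N$ such that $W=\bigcup_{|\omega|=N}U(\omega)$.

*Proof.* The sets $W_T=\bigcup_{|\omega|=T}U(\omega)$ are decreasing algebraic sets containing $W$. By Hilbert's basis theorem, $W_N=W_{N+1}$ for some $N$. Every state in $W_{N+1}$ has a successor in $W_N$ under (5). Hence $W_N\subseteq W$. ∎

The following lemma turns approximate trajectories into true ones. Put $\kappa=\sum_{j\ge0}\|F^j\|$.

**Lemma 2.** Suppose $\|\tilde\xi_0\|\le\eta$ and $\|\tilde\xi_{t+1}-F\tilde\xi_t-G\zeta_t\|\le\eta$ on an initial time interval. On that interval, the response to $\zeta$ satisfies
$$\|\xi_t-\tilde\xi_t\|\le\kappa\eta,\qquad \|r_t-H\tilde\xi_t-D\zeta_t\|\le\kappa\|H\|\eta .$$

*Proof.* The difference $\xi-\tilde\xi$ obeys a recursion with matrix $F$, whose initial value and forcing have norm at most $\eta$. ∎

## IV. The Undecidability of Strict Vulnerability

We first show that a time-invariant plant can force the attacker to follow any prescribed finite set of linear rules.

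**Definition 3.** Let $E_1,\dots,E_k$ be subspaces of $\mathbb R^d\times\mathbb R^d$. A *chain* is a sequence $(\chi_j)_{j\in\mathbb Z}$ such that each pair $(\chi_j,\chi_{j+1})$ lies in some $E_e$. It *starts from rest* if $\chi_j=0$ for all sufficiently negative $j$. A two-sided sequence is *past-bounded* if it is bounded on the negative integers.

**Lemma 3.** From rational bases of $E_1,\dots,E_k$ one can compute a rational system with nilpotent $A$, $m_a=0$ and $\mathcal S=\mathcal S_1$, such that:

1. it is strictly vulnerable if and only if some chain from rest is unbounded;
2. if every chain from rest tends to zero, then every strictly stealthy attack has $\xi_t\to0$;
3. it has a nonzero past-bounded null path on $\mathbb Z$ if and only if there is a nonzero past-bounded chain.

*Proof.* See Appendix A. ∎

A *two-counter machine* has finitely many locations and two counters, initially zero. Each transition increments a counter, decrements a positive counter, or tests that a counter is zero.

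**Proposition 1** ([15], [16]). It is undecidable whether a deterministic two-counter machine reaches its halting location. It is $\Sigma^1_1$-hard to decide whether a nondeterministic one has a run that visits its initial location infinitely often.

Here $\Sigma^1_1$ is the class of properties asserting the existence of an infinite sequence that satisfies an arithmetical condition.

**Theorem 1.** Consider rational systems with nilpotent $A$, no attacked sensor, and $\mathcal S=\mathcal S_1$.

1. Strict vulnerability is $\Sigma^1_1$-complete.
2. No algorithm distinguishes the strictly vulnerable systems from those in which every strictly stealthy attack has $\xi_t\to0$.

*Proof.* Strict vulnerability asserts the existence of a real sequence satisfying countably many arithmetical conditions, so it lies in $\Sigma^1_1$. For the lower bounds we encode a machine by chains.

*Step 1: Removing positivity tests.* Let the counters range over $\mathbb Z$, and add a third counter $a$, initially zero. Replace each decrement of a counter $c$ by the following routine, using fresh intermediate locations:

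- subtract 1 from $c$;
- apply $(c,a)\mapsto(c-1,a+1)$ any number of times, then test $c=0$;
- apply $(c,a)\mapsto(c+1,a-1)$ any number of times, then test $a=0$.

Entered with $a=0$, the routine can be completed exactly when $c\ge1$. It then leaves the values $(c-1,0)$. Thus the new machine reproduces the runs of the old one, and any additional infinite run stays forever inside one routine.

*Step 2: Linear encoding.* Let
$$\Theta=\tfrac15\begin{bmatrix}3&-4\\4&3\end{bmatrix},\qquad p=\begin{bmatrix}1\\0\end{bmatrix}.$$
Since $(3+4\mathrm i)/5$ is not a root of unity, $\Theta^jp=p$ only for $j=0$.

Let $\mathbb R^d$ have one block $(\mathbb R^2)^4$ for each location. Represent a configuration with counters $j_1,j_2,j_3$ by placing
$$\alpha\,(p,\Theta^{j_1}p,\Theta^{j_2}p,\Theta^{j_3}p),\qquad\alpha\ne0,$$
in the block of its location, and zero elsewhere. A zero test is now the linear equation saying that the counter's component equals the first component. A transition $f$ acts by a rational isometry $T_f$ from its source block to its target block.

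Given weights $\lambda_f$, define
$$E_f=\{(\chi,\lambda_fT_f\chi):\chi\text{ lies in the source block of }f\text{ and passes its test, if any}\}.$$
Add the subspace $\{0\}\times\operatorname{span}\{\chi^{\rm in}\}$, where $\chi^{\rm in}$ represents the initial configuration.

A chain can leave zero only for a multiple of $\chi^{\rm in}$. From a represented configuration it must follow an enabled transition $f$, and its norm is then multiplied by $\lambda_f$.

*Step 3: Choice of weights.* For part 1, give weight 2 to the transitions leaving the initial location, and weight 1 to the others. An unbounded chain from rest exists exactly when some run visits that location infinitely often.

For part 2, start from a deterministic machine. Give every transition weight $1/2$, and add a loop of weight 0 at the halting location. If the machine halts, a chain can leave zero and return to it. Repeating this excursion with $\alpha=1,2,\dots$ gives an unbounded chain. If the machine does not halt, every chain from rest tends to zero.

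Both parts now follow from Lemma 3 and Proposition 1. ∎

**Remark 2.** By part 1, no condition formed from decidable tests and finitely many quantifiers over integers, such as horizons or periods, characterizes strict vulnerability. The nearest earlier undecidability results concern bounded matrix products [12] and affine programs with equality tests [13]. Here the plant neither switches nor branches. The computation is enforced only by the sparsity of the attack.

## V. The Necessary and Sufficient Condition for Vulnerability

The *joint spectral radius* of a nonempty bounded set $\mathcal M$ of real square matrices is
$$\hat\rho(\mathcal M)=\lim_{k\to\infty}\ \sup_{M_i\in\mathcal M}\|M_k\cdots M_1\|^{1/k}.$$

**Proposition 2** (see [17], [18]).

1. For every operator norm, this limit equals the infimum over $k$.
2. In a suitable basis, $\mathcal M$ is block triangular and each family of diagonal blocks is irreducible. In any block triangular form, $\hat\rho(\mathcal M)$ is the largest joint spectral radius of the diagonal families.
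3. An irreducible bounded family has an operator norm in which each member has norm at most $\hat\rho$.
4. If $\hat\rho(\mathcal M)>1$, some product of members has spectral radius greater than one.

**Definition 4.** A *switched zero-dynamic* consists of a subspace $V\ne\{0\}$, finitely many nonempty words $\nu_1,\dots,\nu_k$, and linear maps $M_i:V\to V$ such that
$$\xi\xrightarrow{\nu_i}M_i\xi\qquad\text{for all }\xi\in V\text{ and all }i.$$
It is *unstable* if $\hat\rho(\{M_1,\dots,M_k\})\ge1$.

For an invertible system, define
$$g(\omega)=\sup\{\|\xi'\|:\ \|\xi\|\le1,\ \xi\xrightarrow{\omega}\xi',\ \xi'\in W\},$$
$$g_T=\max_{|\omega|=T}g(\omega),\qquad\rho=\inf_{T\ge1}g_T^{1/T}.$$
Invertibility gives
$$0\xrightarrow{\omega}\xi'\ \text{ and }\ \xi'\in W\quad\Longrightarrow\quad\xi'=0.\tag{6}$$
Hence the pairs $\xi\xrightarrow{\omega}\xi'$ with $\xi'$ in any one subspace from Lemma 1 form the graph of a linear map. So $g(\omega)$ is finite. A null path ending in $W$ lies entirely in $W$, and therefore $g(\omega\omega')\le g(\omega)g(\omega')$.

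Three lemmas are needed. The second is the main step. It shows that one subspace and finitely many schedules already account for the instability, including in the marginal case $\rho=1$.

**Lemma 4.** If the system is invertible and $\rho<1$, there is a constant $\beta$ such that every attack satisfies
$$\|\xi_t\|\le\beta\max_{0\le\tau<t+N}\|r_\tau\|\qquad(t\ge1).\tag{7}$$

*Proof.* See Appendix B. ∎

**Lemma 5.** If the system is invertible and $\rho\ge1$, it has a switched zero-dynamic with joint spectral radius at least $\rho$. For a rational system, $V$ and the $M_i$ can be chosen rational.

*Proof.* See Appendix C. ∎

**Lemma 6.** A finite set $\mathcal M$ has $\hat\rho(\mathcal M)\ge1$ if and only if there is a nonzero past-bounded sequence with $\chi_{j+1}\in\mathcal M\chi_j$ for all $j\in\mathbb Z$.

*Proof.* See Appendix D. ∎

**Theorem 2.** For the system (1)–(2) and any family $\mathcal S$, the following are equivalent:

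1. the system is vulnerable;
2. it is not invertible, or $\rho\ge1$;
3. it is not invertible, or it has an unstable switched zero-dynamic;
4. it has a nonzero past-bounded null path on $\mathbb Z$.

*Proof.* **Necessity:** Lemma 4 gives 1 ⇒ 2, and Lemma 5 gives 2 ⇒ 3.

Assume 3. If the system is not invertible, extend a nonzero strictly stealthy attack by zero to negative times. This gives 4. Otherwise apply Lemma 6 to the maps $M_i$. For each $i$, choose null paths from $\xi$ to $M_i\xi$ for a basis of $V$, and extend the choice linearly. Insert these paths between consecutive terms $\chi_j$. The inserted states are bounded by a constant times $\|\chi_j\|$, so 4 holds.

**Sufficiency:** Let $(\bar\xi,\bar\zeta)$ be as in 4. If $\bar\xi$ is unbounded, use the attack $\bar\zeta_t$, $t\ge0$. Lemma 2 with $\eta=\|\bar\xi_0\|$ shows that $r$ is bounded and $\xi$ is unbounded.

If $\bar\xi$ is bounded, scale and shift it so that $\|\bar\xi_t\|\le1$ and $\bar\xi_0\ne0$. For $k=1,2,\dots$, form the block
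$$\big((k-|t|)\bar\xi_t,\ (k-|t|)\bar\zeta_t\big),\qquad -k\le t<k.$$
Concatenate these blocks into $(\tilde\xi,\zeta)$. Scalar multiplication preserves admissibility, and $H\tilde\xi+D\zeta=0$. At each step, including the junctions, the defect in the state equation has the form $\pm\bar\xi_{t+1}$. Lemma 2 therefore applies with $\eta=1$. The residue is bounded, while $\|\xi\|\ge k\|\bar\xi_0\|-\kappa$ at the middle of block $k$. ∎

**Remark 3.** For $|\mathcal S|=1$, the proof of Lemma 5 produces a single word of length one, which recovers the eigenvector condition of [1]. If the system is invertible and $\rho>1$, Lemma 5 and Proposition 2(4) show that a single word suffices. A periodic schedule then destabilizes the system.

**Corollary 1 (sensor attacks).** Let $p_a=0$. Consider the ratios of eigenvalues of $A$ of modulus at least one. Let $P$ be the least common multiple of the orders of those ratios that are roots of unity, with $P=1$ if there are none.

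The system is vulnerable if and only if there are $x\in\mathbb C^n\setminus\{0\}$ and $|\mu|\ge1$ such that $A^Px=\mu x$ and each of $CAx,\dots,CA^Px$ is supported on the sensors of some member of $\mathcal S$. In particular, if $P=1$, a moving attacker can destabilize the system only if some fixed $\sigma\in\mathcal S$ can.

*Proof.* Given $x$, the sequence $\xi_{jP+t}=\mu^jA^tx$ is a past-bounded complex solution of (5). Its real or imaginary part is nonzero, so Theorem 2 applies.

Conversely, the system is invertible by (5), so vulnerability gives an unstable switched zero-dynamic. Its maps $M_i=A^{|\nu_i|}|_V$ commute. If all were stable, their products would decay uniformly and exponentially. So one of them has an eigenvector $x$ with eigenvalue $\mu'$, where $|\mu'|\ge1$. Repeating $\nu_i$ shows that $CA^tx$ has admissible support for every $t\ge1$.

The polynomial $z^{|\nu_i|}-\mu'$ has simple roots. Hence $x$ is a sum of eigenvectors of $A$ whose eigenvalues are among those roots. These eigenvalues have the same $P$-th power. ∎

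For $\Gamma^a=I$, let $B_\sigma$ consist of the columns of $B^a$ that belong to $\sigma$. Let $C_\sigma$ consist of the rows of $C$ whose sensors do **not** belong to $\sigma$.

**Corollary 2 (generic plants).** Let $\Gamma^a=I$, $1\le p_a\le n$ and $\mathcal S=\mathcal S_s$. For $(A,B^a,C)$ outside a proper algebraic set:

1. if $s<m$, the system is invulnerable;
2. if $s=m$, it is vulnerable if and only if $\hat\rho(\{M_\sigma:\sigma\in\mathcal S\})\ge1$, where
$$M_\sigma=\big(I-B_\sigma(C_\sigma B_\sigma)^{-1}C_\sigma\big)A$$
and $M_\sigma=A$ if $\sigma$ contains no actuator;
3. if $s>m$, it is strictly vulnerable.

*Proof.* See Appendix E. ∎

**Corollary 3.** Deciding vulnerability of rational systems is Turing equivalent to deciding whether a finite set of rational matrices has $\hat\rho<1$.

*Proof.* Apply Lemma 3 to the graphs of the given matrices. By Lemma 6 and Theorem 2, the resulting system is vulnerable exactly when $\hat\rho\ge1$.

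Conversely, $N$ is computable, because a subspace lies in a finite union of subspaces only if it lies in one of them. The system is non-invertible exactly when a null path of length $N+1$ has $\xi_0=0$ and $\xi_1\ne0$, which is decidable.

For an invertible system, run two searches in parallel. The first tests $g_T<1$ for $T=1,2,\dots$. Each test is a first-order sentence over the reals, so it is decidable by Tarski's theorem. The second enumerates the rational switched zero-dynamics and asks the oracle whether each is unstable. By Theorem 2 and Lemma 5, exactly one search succeeds. ∎

**Remark 4.** The first search needs no oracle, so every invulnerable rational system has a finite certificate of invulnerability. We do not claim an unconditional decision procedure.

## VI. Performance Bounds for Invulnerable Systems

Let $\beta^*$ be the supremum of $\|\xi_t\|$ over all $t$ and all attacks with $\sup_\tau\|r_\tau\|\le1$. By scaling, the worst damage under a residue bound $\delta>0$ is $\beta^*\delta$.

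**Theorem 3.** Suppose the system is invulnerable. Then (7) holds, so $\beta^*\le\beta$. Let $\beta_k$ be the maximum of $\|\xi_0\|$ over admissible solutions of (3) on $[-k,k]$ with free initial state, $\|\xi_t\|\le\beta$ and $\|r_t\|\le1$. Then
$$\beta^*\le\beta_k\le\beta^*+\frac{\kappa\beta(1+\|H\|\beta)}{k}.$$

*Proof.* Theorem 2 and Lemma 4 give (7). Extending an attack by zero to negative times and shifting it gives $\beta^*\le\beta_k$.

Next, multiply a maximizer for $\beta_k$ by $1-|t|/k$, extend it by zero, and shift it to start at time 0. Lemma 2 applies with $\eta=\beta/k$. The resulting attack has residue at most $1+\kappa\|H\|\beta/k$ and reaches an error of at least $\beta_k-\kappa\beta/k$. Hence
$$\beta_k-\kappa\beta/k\le\beta^*(1+\kappa\|H\|\beta/k),$$
and $\beta^*\le\beta$ completes the proof. ∎

The bound also determines when any estimator can resist moving attacks. Put $\mathcal S^{(2)}=\{\sigma\cup\sigma':\sigma,\sigma'\in\mathcal S\}$.

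**Theorem 4.** Suppose $\|x_0\|,\|w_t\|,\|v_t\|\le\varepsilon$ for a known $\varepsilon>0$. There is an estimator with a fixed finite delay whose error is bounded uniformly over time, noises and $\mathcal S$-admissible attacks if and only if the system is invulnerable for $\mathcal S^{(2)}$.

*Proof.* **Sufficiency:** Take $N$ for the family $\mathcal S^{(2)}$. At time $t+N$, choose any allowed initial state, noises and attack consistent with the data. Output the state at time $t$ of this explanation.

Let $\tilde\xi,\zeta,\tilde w,\tilde v$ be the true state, attack and noises minus the chosen ones. Then $\zeta$ is $\mathcal S^{(2)}$-admissible. For $\tau<t+N$,
$$H\tilde\xi_\tau+D\zeta_\tau=-C\tilde w_\tau-\tilde v_{\tau+1},$$
$$\tilde\xi_{\tau+1}-F\tilde\xi_\tau-G\zeta_\tau=(I-KC)\tilde w_\tau-K\tilde v_{\tau+1}.$$
By Lemma 2, the response to $\zeta$ has $r_\tau=O(\varepsilon)$ and $\xi_t-\tilde\xi_t=O(\varepsilon)$. Now (7) gives $\tilde\xi_t=O(\varepsilon)$, with a constant independent of $t$ and of the attack.

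**Necessity:** Take a stealthy $\mathcal S^{(2)}$-admissible attack $\zeta$ with unbounded $\xi$. Write $\zeta=\zeta^1-\zeta^2$ with both terms $\mathcal S$-admissible. Compare two runs from $x_0=0$. One has attack $\zeta^2$ and no noise. The other has attack $\zeta^1$ and noises
$$w_t=-Kr_t,\qquad v_{t+1}=-(I-CK)r_t,\qquad v_0=0.$$
After scaling $\zeta$, these noises are allowed. By (4), the runs have identical measurements and commands, while their states differ by $\xi_t$. No estimator has bounded error on both. ∎

For the generic plants of Corollary 2, any $s$ moving sensor and actuator attacks can therefore be tolerated in this sense when $2s<m$.

## VII. Examples

**1) One moving sensor against $n$ fixed sensors.** Let $A$ be twice the cyclic shift on $\mathbb R^n$, with $C=\Gamma^a=I$ and $p_a=0$. Every eigenvector of $A$ has full support, so by [1] a fixed attacker needs all $n$ sensors. However, $A^ne_1=2^ne_1$, and each $CA^te_1$ has one nonzero entry. By Corollary 1, one sensor at a time is enough.

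**2) A stable plant.** Let $m_a=0$, $\mathcal S=\mathcal S_1$ and
$$A=\begin{bmatrix}0&1&0\\-\frac12&0&0\\0&1&0\end{bmatrix},\quad B^a=\begin{bmatrix}0&0\\-1&1\\1&1\end{bmatrix},\quad C=\begin{bmatrix}0&0&1\end{bmatrix}.$$
On $V=\ker C$, the two actuators give
$$M_{1,2}=\begin{bmatrix}0&1\\-\frac12&\pm1\end{bmatrix}.$$
Each has spectral radius $1/\sqrt2$, so the system is invulnerable to either actuator alone. The product $M_2M_1$ has the eigenvalue $-1-\sqrt3/2$, so alternating between them destabilizes it.

**3) Non-invertibility without strict vulnerability.** Apply Lemma 3 with $d=1$, $E_1=\{0\}\times\mathbb R$ and $E_2=\{(\chi,\chi/2)\}$. Nonzero chains from rest exist, and all of them decay. The resulting system is non-invertible and vulnerable, but not strictly vulnerable. By [1, Theorem 1], this cannot happen with a fixed attacked set.

## VIII. Conclusion

For a linear time-invariant CPS under moving attacks, vulnerability is determined by invertibility and by finitely many schedules acting on one subspace. The same condition controls the worst-case damage and, for pairwise unions of attacked sets, delayed secure estimation under bounded noise. Strict vulnerability has no algorithmic characterization, even with one attacked actuator per step.

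## Appendix A: Proof of Lemma 3

Let $\ell=4d$, and let $\Phi$ be the $\ell\times2d$ Vandermonde matrix with $\Phi_{ij}=i^{j-1}$. A nonzero vector in its range has at most $2d-1$ zeros, so more than half of its entries are nonzero. Choose rational $P_0,P_1$ with $P_0\Phi(\chi,\chi')=\chi$ and $P_1\Phi(\chi,\chi')=\chi'$.

Use one actuator for each pair $(e,i)$, where $1\le e\le k$ and $1\le i\le\ell$. For a two-sided input $\zeta$, define the *frames*
$$f^e_t=\big(\zeta^{e,1}_{t+1},\dots,\zeta^{e,\ell}_{t+\ell}\big).$$
Each entry of $\zeta$ belongs to exactly one frame. Impose, for all $t$,
$$f^e_t\in\Phi E_e\quad(1\le e\le k),\qquad P_1\sum_ef^e_t=P_0\sum_ef^e_{t+\ell}.\tag{8}$$

*Realization.* These conditions can be written as $\sum_{j=1}^{2\ell}Z_j\zeta_{t+j}=0$ with rational matrices $Z_j$. Define $A$, $B^a$ and $C$ on a state with $2\ell$ blocks by
$$\xi^1_{t+1}=Z_1\zeta_t,\qquad\xi^j_{t+1}=\xi^{j-1}_t+Z_j\zeta_t\ \ (j\ge2),\qquad C\xi=\xi^{2\ell}.$$
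Then $A$ is nilpotent and $(A,C)$ is observable. Take $B=I$, $K=0$ and $L=0$. Since $r_t=\sum_jZ_j\zeta_{t-2\ell+j}$, the residue vanishes identically exactly when (8) holds.

If $B^a\zeta_0=0$, the input supported at time 0 with value $\zeta_0$ satisfies (8). Its frames have at most one nonzero entry, so they vanish. Thus $B^a$ has full column rank.

*From inputs to chains.* Let $\zeta$ satisfy (8) and have at most one nonzero entry at each time. Two nonzero frames $f^e_t$ and $f^{e'}_t$, $e\ne e'$, would share a nonzero position $i$. This would give two nonzero entries in $\zeta_{t+i}$. So at most one frame is nonzero for each $t$.

For $0\le\tau<\ell$, put $\chi^\tau_j=P_0\sum_ef^e_{\tau+j\ell}$. By (8), each $\chi^\tau$ is a chain, and
$$\sum_ef^e_{\tau+j\ell}=\Phi(\chi^\tau_j,\chi^\tau_{j+1}).$$
Thus $\zeta$ is zero, is bounded, is past-bounded, starts from rest, or tends to zero exactly when all $\ell$ chains have the same property.

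*From chains to inputs.* Given a chain with $(\chi_j,\chi_{j+1})\in E_{e_j}$, set $f^{e_j}_{j\ell}=\Phi(\chi_j,\chi_{j+1})$ and set all other frames to zero. The chosen frames occupy disjoint time intervals. So $\zeta$ is admissible and satisfies (8). Its chains are $\chi^0=\chi$ and $\chi^\tau=0$ for $\tau\ne0$.

Finally, $\xi_t$ is a linear function of the preceding $2\ell$ inputs, and $\zeta_t$ is a linear function of $(\xi_t,\xi_{t+1})$. Hence $\xi$ and $\zeta$ share each of the five properties above. Up to a time shift, the strictly stealthy attacks are the admissible solutions of (8) that start from rest. All three claims follow. ∎

## Appendix B: Proof of Lemma 4

Choose $T$ with $g_T<1$. For $|\omega|=T+N$, collect the initial state and the inputs permitted by $\omega$ in a vector $\theta$. Let $O_\omega\theta$ be the stack of the $T+N$ residues in (3), and let $S_{\omega,j}\theta$ be the state at step $j$. With $\dagger$ denoting the pseudoinverse, put
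$$c=\sqrt{T+N}\max_{|\omega|=T+N,\ j\in\{0,T\}}\|S_{\omega,j}O_\omega^\dagger\|.$$

Extend the attack by zero to negative times, and let $\delta$ be the maximum in (7). Let $\omega$ and $\theta$ describe the window $[t-T,t+N]$. The vector $\theta-O_\omega^\dagger O_\omega\theta$ generates a null path along $\omega$. Its states at times $t-T$ and $t$ are within $c\delta$ of the true states. Its state at time $t$ lies in $W$ by Lemma 1. Therefore
$$\|\xi_t\|\le g_T(\|\xi_{t-T}\|+c\delta)+c\delta .$$
Iterating back to a nonpositive time gives (7) with
$$\beta=c\,\frac{1+g_T}{1-g_T}.\qquad∎$$

## Appendix C: Proof of Lemma 5

The proof uses return words from symbolic dynamics [20]. For unconstrained matrix products, recurrent sequences of maximal growth are studied in [19].

Put $h(\omega)=\rho^{-|\omega|}g(\omega)$, which is submultiplicative. A *factor* of a word is a block of consecutive letters. Call a set of words *critical* if it is closed under taking factors and, for every $T\ge1$, contains a word of length $T$ with $h\ge1$.

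*Step 1: A minimal critical set.* The set of all words is critical by the definition of $\rho$. There are finitely many words of each length, so the intersection of a nested family of critical sets is critical. By Zorn's lemma there is a minimal critical set $\mathcal L$.

Choose a nonempty $\pi\in\mathcal L$ for which $\dim U(\pi)$ is least, and put $V=U(\pi)$. The words of $\mathcal L$ that avoid $\pi$ form a proper factor-closed subset, which cannot be critical. So for some $T_0$, all such words of length $T_0$ have $h<1$. Cutting words into blocks of length $T_0$ gives $c\ge1$ and $\gamma\in(0,1)$ with
$$h(\omega)\le c\gamma^{|\omega|}\tag{9}$$
whenever $\omega\in\mathcal L$ avoids $\pi$. After enlarging $c$, (9) also holds if $\pi$ occurs in $\omega$ only as a prefix, since deleting the first letter removes that occurrence.

*Step 2: Return maps.* Call a nonempty word $\nu$ a *return word* if $\nu\pi\in\mathcal L$ and $\pi$ occurs in $\nu\pi$ exactly twice, as a prefix and as a suffix. The occurrences may overlap.

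For such a word, $U(\nu\pi)\subseteq U(\pi)$, and equality holds by the choice of $\pi$. So for each $\xi\in V$ there is $\xi'\in V$ with $\xi\xrightarrow{\nu}\xi'$. Repeating $\nu$ shows that $V\subseteq W$. By (6), $\xi'$ is unique, and hence $\xi'=M_\nu\xi$ for a linear map $M_\nu:V\to V$. If the system is rational, so are $V$ and the graph of $M_\nu$.

Put $\bar M_\nu=\rho^{-|\nu|}M_\nu$. By (9),
$$\|\bar M_\nu\|\le h(\nu)\le c\gamma^{|\nu|}.\tag{10}$$

*Step 3: The family $\{\bar M_\nu\}$ is nonempty and has joint spectral radius $\varrho\ge1$.* Suppose not. Then there are $b\ge1$ and $\vartheta\in(0,1)$ such that every product of $k$ members has norm at most $b\vartheta^k$.

Take $\omega\in\mathcal L$ with $h(\omega)\ge1$. If $\omega$ avoids $\pi$, its length is bounded by (9). Otherwise, cut it at the start of every occurrence of $\pi$:
$$\omega=\omega'\nu_1\cdots\nu_k\omega'',\qquad k\ge0.$$
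Each $\nu_i$ is a return word, and (9) applies to $\omega'$ and $\omega''$. A null path along $\omega$ lies in $V$ at each cut, because it continues along $\pi$. Its states at successive cuts are therefore related by the maps $M_{\nu_i}$. Hence
$$1\le h(\omega)\le c^2\gamma^{|\omega'|+|\omega''|}\,\|\bar M_{\nu_k}\cdots\bar M_{\nu_1}\|.$$

The last norm is at most $b\vartheta^k$. By (10), it is also at most $b^2c\gamma^{|\nu_i|}$ for each $i$. So $|\omega'|$, $|\omega''|$, $k$ and all the $|\nu_i|$ are bounded independently of $\omega$. This bounds $|\omega|$, contradicting the criticality of $\mathcal L$. In particular, $V\ne\{0\}$.

*Step 4: A finite subfamily.* By Proposition 2(2)–(3), there is a family of diagonal blocks $J_\nu$ of the $\bar M_\nu$ with joint spectral radius $\varrho$, and an operator norm with $\|J_\nu\|_*\le\varrho$. By (10), the set
$$\mathcal R=\{\nu:\|J_\nu\|_*>\varrho/2\}$$
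is finite.

By Proposition 2(1), the supremum of the norms of products of $k$ blocks is at least $\varrho^k$. A product that uses a word outside $\mathcal R$ has norm at most $\varrho^k/2$. So for every $k$, some product using only $\mathcal R$ has norm at least $\varrho^k$. It follows that $\hat\rho(\{\bar M_\nu:\nu\in\mathcal R\})\ge\varrho\ge1$.

Since $\rho\ge1$ and $|\nu|\ge1$, we obtain $\hat\rho(\{M_\nu:\nu\in\mathcal R\})\ge\rho$. ∎

## Appendix D: Proof of Lemma 6

This is a standard compactness argument. If $\hat\rho<1$, then $\|\chi_j\|\le b\vartheta^k\|\chi_{j-k}\|$ for some $b$ and $\vartheta<1$. Letting $k\to\infty$ shows that a past-bounded sequence is zero.

Let $\hat\rho\ge1$, and let $p_k\ge1$ be the largest norm of a product of length $k$. If the $p_k$ are bounded, take all $k$ and let $b=\sup_kp_k$. Otherwise take the infinitely many $k$ with $p_k=\max_{j\le k}p_j$, and let $b=1$.

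For each chosen $k$, take the orbit of a unit vector that attains $p_k$, and divide it by $p_k$. After a shift, this gives $\chi_{-k},\dots,\chi_0$ with $\|\chi_0\|=1$ and all norms at most $b$. A diagonal subsequence of the states and matrix labels converges to a bounded orbit on $j\le0$. Continue it forward with any member of $\mathcal M$. ∎

## Appendix E: Proof of Corollary 2

If $\sigma$ contains $a$ actuators, then $C_\sigma$ has $m-s+a$ rows.

For $s>m$, any fixed $\sigma$ gives more inputs than outputs. The system is non-invertible for that set, and strictly vulnerable by [1, Theorem 1].

For $s=m$, each $C_\sigma B_\sigma$ is square and generically invertible. Then (5) reads $\xi_{t+1}=M_{\sigma_t}\xi_t$. The system is invertible, $W=\mathbb R^n$ and $\rho=\hat\rho(\{M_\sigma\})$, so Theorem 2 applies.

Let $s<m$, and fix a word $\sigma_0\cdots\sigma_{n-1}$ with $a_t$ actuators in $\sigma_t$. The states reached by null paths after $t$ steps form the subspaces
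$$X_0=\mathbb R^n,\qquad Y_t=AX_t+\operatorname{im}B_{\sigma_t},\qquad X_{t+1}=Y_t\cap\ker C_{\sigma_t}.$$
Define integers by $d_0=n$ and
$$k_t=\min(n,d_t+a_t),\qquad d_{t+1}=\max\big(0,\,k_t-(m-s+a_t)\big).$$
Then $d_{t+1}\le\max(0,d_t-1)$, so $d_n=0$.

Call $(A,B^a,C)$ *regular* if $\dim Y_t=k_t$ and $\dim X_t=d_t$ throughout. Each of these successive requirements says that a matrix has maximal rank. Given one regular point, choose nonzero maximal minors there and use them to express bases of the $X_t$ and $Y_t$ as rational functions of the parameters. This shows that all points outside a proper algebraic set are regular. It remains to find one.

Let $\Pi_d$ be the projection onto the first $d$ coordinates. Choose $B^a$ generically, so that each
$$Y^0_t=\operatorname{im}\Pi_{d_t}+\operatorname{im}B_{\sigma_t}$$
has dimension $k_t$. The kernel of $\Pi_{d_{t+1}}$ on $Y^0_t$ has dimension $k_t-d_{t+1}\le m-s+a_t$. So for generic $C$, the map $C_{\sigma_t}$ is injective on this kernel for every $t$. It follows that $X^0_{t+1}=Y^0_t\cap\ker C_{\sigma_t}$ has dimension $d_{t+1}$ and is a graph over the first $d_{t+1}$ coordinates. Put $X_0^0=\mathbb R^n$.

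Take $A=\operatorname{diag}(\tau^n,\dots,\tau)$ and let $\tau\to\infty$. Suppose $X_t\to X^0_t$. Then $X_t$ is the graph of a bounded matrix, and $AX_t$ is the graph of a matrix of norm $O(1/\tau)$. Thus $AX_t\to\operatorname{im}\Pi_{d_t}$. The ranks at the limit are maximal, so $Y_t\to Y^0_t$ and $X_{t+1}\to X^0_{t+1}$, with the same dimensions for large $\tau$. By induction, large $\tau$ gives a regular point.

There are finitely many words of length $n$. Hence, generically, every null path vanishes after $n$ steps. Every null path on $\mathbb Z$ is then zero, and Theorem 2 gives invulnerability. ∎
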